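# Predicting Arbitrary k-Body Observables from Transversal Joint Measurements Requires Order 3^k Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-body observable is a bounded combination of the Pauli strings that act nontrivially on all of $k$ given qubits. Single-qubit classical shadows predict such an observable to error $\epsilon$ from order $3^k/\epsilon^2$ copies, even when it is named only after the measurements. The known matching lower bound assumes that copies are measured one at a time. We remove this assumption. Every qubit site may apply an arbitrary joint measurement to its share of arbitrarily many copies, as Bell sampling does for two. The sites share no auxiliary entanglement and communicate classically only between batches of copies. For every $k$ and every $\epsilon$ below a universal constant, $\Omega(3^k/\epsilon^2)$ copies remain necessary.

For nonadaptive protocols we prove two further results. Predicting $M\le \exp(c3^k)$ observables costs an extra factor $\log M$ when batches hold at most $c3^k/\epsilon^2$ copies, where $c$ is a universal constant. For estimating the magnitudes of all $3^k$ Pauli expectation values, the better of classical shadows and two-copy Bell sampling is optimal up to constants, with no limit on batch size. The main tool is a new monogamy inequality for measurements.

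---

An experiment that reads out a many-qubit state can use entanglement in two directions. It can couple different qubits of one copy, or it can couple the same qubit across different copies. The Pauli classical shadows of Huang, Kueng and Preskill [1] do neither, and they pay a factor $3^k$ for $k$-body correlations. Those authors proved that this factor is unavoidable for nonadaptive local measurements on individual copies. They also pointed out that joint measurements on many copies fall outside their lower bounds.

Coupling copies is an attractive way to try to avoid the factor $3^k$, because it needs no quantum link between distant qubits. It can also be very powerful. Bell measurements on corresponding qubits of two copies give the magnitudes of all Pauli expectation values from $O(k/\epsilon^4)$ copies [2]. This exponential advantage over single-copy measurements [4] has been demonstrated experimentally [3]. One might expect that sites holding many copies could extend the advantage to general observables, or at least reduce the base 3.

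We show that they cannot, if the observable is named afterwards and the sites exchange messages only between batches. Even with an unlimited quantum memory and a universal quantum computer at each site, the worst-case number of copies is within a constant factor of what random Pauli measurements achieve. To our knowledge, the best earlier bound covering this model, for general $k$-qubit observables at constant precision, was $\Omega(2^{2k/3})$, or about $1.59^k$ [6].

## Measurement procedures

Arrange $m$ copies of a $k$-qubit state $\rho$ in an array with $k$ rows, the *sites*, and $m$ columns, the copies. A *transversal measurement* applies one POVM to each row. Its elements are
$$
F^{(1)}_{y_1}\otimes\cdots\otimes F^{(k)}_{y_k},
$$
where $F^{(i)}$ is an arbitrary POVM on the $m$ qubits of site $i$.

A *transversal protocol* runs in rounds. Each round consumes a batch of fresh copies with a transversal measurement. The batch size and the POVMs may depend on shared randomness and on all earlier outcomes from all sites. Only classical data pass between rounds, but one batch may contain every copy. To include the model of Ref. [1], a round may instead measure a single copy with any POVM whose elements are multiples of product states. The protocol is *nonadaptive* if its choices do not depend on outcomes.

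Write $\mathcal P_k=\{X,Y,Z\}^{\otimes k}$. A *$k$-body observable* is a real linear combination $O$ of elements of $\mathcal P_k$ with $\|O\|_\infty\le1$. Pauli shadows predict any $M\ge2$ of these from $O(3^k\log M/\epsilon^2)$ copies. Lower bounds for this class also apply to general $k$-local observables.

## Matching information-theoretic lower bounds

In the following statements, $\epsilon$ is at most a universal constant and the required success probability is $2/3$.

**Theorem 1 (informal version).** *A transversal protocol that can predict one arbitrary $k$-body observable, named after the measurements, to error $\epsilon$ requires $\Omega(3^k/\epsilon^2)$ copies. Adaptivity between batches and batches of any size are allowed.*

**Theorem 2 (informal version).** *A nonadaptive transversal protocol with batches of at most $c3^k/\epsilon^2$ copies requires $\Omega(3^k\log M/\epsilon^2)$ copies to predict $M\le\exp(c3^k)$ such observables.*

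**Theorem 3 (informal version).** *Among nonadaptive transversal protocols with batches of any size, the number of copies needed to estimate $|\mathrm{tr}(P\rho)|$ to error $\epsilon$ for all $P\in\mathcal P_k$ is*
$$
\Theta\!\left(\min\left\{\frac{k\,3^k}{\epsilon^2},\ \frac{k}{\epsilon^4}\right\}\right).
$$

Classical shadows attain the bounds in Theorems 1 and 2. The two terms in Theorem 3 are attained by classical shadows and by Bell sampling, so batches of more than two copies save at most a constant factor for that task. Detailed statements and proofs are in Supplementary Sections 3–5.

## Illustrative examples

*Comparing resources.* The table gives the cost of predicting one $k$-body observable, named after the measurements, at small constant precision.

| | One copy at a time | Arbitrarily many copies at a time |
|---|---|---|
| Sites measured separately | $\Theta(3^k)$ [1] | $\Theta(3^k)$ (Theorem 1) |
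| Sites measured jointly | $O(2^k)$ [1] | $O(2^{2k/3})$ [5] |

For this task, a Clifford circuit on a single copy is exponentially better than unlimited memory at separate sites.

*State certification.* The proof of Theorem 1 also shows that transversal protocols need $\Omega(3^k/\epsilon^2)$ copies to test whether a state is maximally mixed or $\epsilon$-far from it in trace norm. Memoryless Pauli measurements achieve $\tilde O(10^{k/2}/\epsilon^2)$ [7]. Local memory can therefore lower the base from $\sqrt{10}\approx3.16$ to at best 3. Entangling gates within one copy already give $\sqrt8\approx2.83$ [8].

*Why Bell sampling does not help.* Our hard states are perturbations of the maximally mixed state by a random combination of exponentially many Pauli strings. As a guide, consider the squared signal from pairs of copies at constant precision. With product measurements, each of about $N^2$ pairs contributes order $9^{-k}$. With Bell measurements a pair contributes order $3^{-k}$, but only $N/2$ pairs contribute. Both totals become constant at $N\approx3^k$.

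A pair found in a singlet at every site would contribute a constant on its own. The proof must therefore use two facts: a qubit cannot be strongly entangled with many partners, and a measurement cannot produce singlets on prescribed pairs at will. Our monogamy inequality combines them for correlations among any number of copies.

## Outlook

Two questions remain open. First, our proof does not cover sites that communicate while they still hold unmeasured qubits. It is unknown whether this can reduce the base 3. Second, we do not know whether the batch limit in Theorem 2 is needed. Theorem 3 removes it when $M=3^k$ and $\epsilon\le3^{-k/2}$.

---

# Supplementary information

## 1. General framework

### A. Notation and the classical shadow benchmark

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\overline{\mathrm{tr}}$ is the trace divided by the dimension. Outcome sets are written as finite. For general POVMs, sums become integrals. A protocol *uses $N$ copies* if it never consumes more than $N$. By discarding copies, we may assume that it consumes exactly $N$.

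A POVM $\{F_y\}$ defines probabilities $\overline{\mathrm{tr}}F_y$ and states $\eta_y=F_y/\mathrm{tr}F_y$. We write $\mathbb E_y$ for the average under these probabilities and set $\langle A\rangle_y=\mathrm{tr}(\eta_yA)$. The average of $\eta_y$ is maximally mixed, so every Hermitian $A$ satisfies
$$
\mathbb E_y\langle A\rangle_y^2\le\mathbb E_y\langle A^2\rangle_y=\overline{\mathrm{tr}}A^2. \tag{S1}
$$

For a $k$-body observable $O=\sum_Po_PP$, the estimator of Ref. [1] picks $P\in\mathcal P_k$ uniformly and measures it qubit by qubit. It returns $3^ko_P$ times the product of the outcomes. This estimator is unbiased, with second moment $3^k\overline{\mathrm{tr}}O^2\le3^k$. Median of means gives the upper bounds quoted in the main text.

### B. The hard states

Put $\kappa=k-1$ and
$$
G=3^{-\kappa/2}\sum_{P\in\mathcal P_\kappa}g_PP,
$$
where the $g_P$ are independent standard real Gaussians.

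We use the following theorem of Bandeira, Boedihardjo and van Handel [9]. A centered Hermitian Gaussian $d\times d$ matrix $H$ satisfies
$$
\mathbb E\|H\|_\infty\le2s+C\sqrt{sv}\,(\log d)^{3/4}.
$$
Here $C$ is universal, $s^2=\|\mathbb EH^2\|_\infty$, and $v^2$ is the operator norm of the covariance matrix of the entries of $H$.

For $G$ we have $s=1$, and orthogonality of Pauli strings gives $v^2=(2/3)^\kappa$. Thus $\mathbb E\|G\|_\infty\le3$ for large $k$. Also, $\overline{\mathrm{tr}}G^2$ has mean 1 and variance $2\cdot3^{-\kappa}$. By Markov's and Chebyshev's inequalities, the event
$$
\|G\|_\infty\le9,\qquad\overline{\mathrm{tr}}G^2\ge\tfrac12
$$
has probability at least $1/2$ for all $k$ above a universal $k_0$. Let $\nu$ be the law of $G$ conditioned on this event.

With $\theta=108\epsilon\le1/9$, define
$$
\rho_0=\frac{\mathbb I}{2^k},\qquad\rho_G=\frac{\mathbb I+\theta\,G\otimes Z}{2^k},\qquad O_G=\frac{G\otimes Z}{9}.
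$$
On the support of $\nu$, $\rho_G$ is a state and $O_G$ is a $k$-body observable. They satisfy
$$
\mathrm{tr}(O_G\rho_0)=0,\qquad\mathrm{tr}(O_{G'}\rho_G)=12\epsilon\,\overline{\mathrm{tr}}(G'G),\qquad\mathrm{tr}(O_G\rho_G)\ge6\epsilon. \tag{S2}
$$

## 2. Related work

*Local measurements on single copies.* The closest result is the $\Omega(3^k\log M/\epsilon^2)$ bound of Ref. [1] for a fixed sequence of local single-copy measurements. Its use of Fano's inequality is the model for our proof of Theorem 2. Acharya, Dharmavarapu, Liu and Yu use random combinations of high-weight Pauli strings for single-copy tomography and testing [7, 10], and our hard states follow their idea. Xu et al. [11] characterize memoryless block-local strategies for Pauli observables.

*Unrestricted joint measurements.* Grier, Pashayan and Schaeffer [12] studied classical shadows with arbitrary joint measurements. For one general bounded $k$-qubit observable and mixed states, the optimal cost is $\Theta(2^{2k/3}/\epsilon^{4/3}+1/\epsilon^2)$. The upper bound is due to Pelecanos, Spilecki and Wright [5] and the lower bound to Svetlichnyy [6].

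*Bounded memory.* References [4, 13] prove lower bounds that limit the size of the memory or the number of copies measured together. In particular, Chen, Gong and Ye [13] obtain a $1/\epsilon^4$ bound for Pauli estimation that weakens as the batch grows. Tao and Shen [14] recover the rate $3^k\log M/\epsilon^2$ when both the Pauli weight and the number of memory qubits are logarithmic in the system size. These models permit gates between sites and are incomparable with ours. Locality constraints on unboundedly many copies also arise in data hiding [15].

*Techniques.* Expanding by Fourier degree against a query that is revealed later is familiar from Boolean hidden matching [16], and is adapted to shadows in Ref. [6]. The principle that qubits with many partners behave as if unentangled appears in the work of Brandão and Harrow [17]. Our counting argument is modeled on Pajor's proof of the Sauer–Shelah lemma [18]. Theorem 3 relies on an entropy inequality of Samorodnitsky [19].

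## 3. Information-theoretic lower bound for k-body observables

### A. Detailed statement and proof idea

A protocol *predicts $M$ observables to error $\epsilon$* if the following holds for every $k$-qubit state $\rho$ and every list of $M$ $k$-body observables. A classical machine, given the measurement record and the list, estimates all $M$ expectation values to error $\epsilon$ with probability at least $2/3$. The measurements do not depend on the list.

**Theorem 4 (detailed restatement of Theorems 1 and 2).** *There are universal constants $c,\epsilon_0>0$ such that the following hold for all $k\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) A transversal protocol that uses $N$ copies and predicts one observable to error $\epsilon$ has $N\ge c3^k/\epsilon^2$.*

*(b) Let $2\le M\le\exp(c3^k)$. Consider a nonadaptive transversal protocol that uses $N$ copies in batches of size at most $c3^k/\epsilon^2$. If it predicts $M$ observables to error $\epsilon$, then $N\ge c3^k\log M/\epsilon^2$.*

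*Proof idea.* We show that the record cannot distinguish $\rho_G$ from $\rho_0$, even once $G$ is revealed. The second moment of the likelihood ratio is a sum over subsets of copies. For subsets of size $t$, averaging over $G$ produces a sum of products over sites. We bound about $\log_3t$ sites using (S1) alone. Hölder's inequality reduces the remaining sites to a statement about a single POVM, which is proved in Section 4.

### B. The likelihood ratio of one batch

Fix a transversal measurement on $m$ copies. Both $\rho_G$ and $\rho_0$ commute with $Z$ on the last site. The outcome of that site can therefore be simulated from its $Z$-basis outcomes $z\in\{\pm1\}^m$, and we may assume that it reports $z$.

Let $y=(y_1,\dots,y_\kappa)$ collect the other outcomes. Then $\eta_y=\bigotimes_i\eta_{y_i}$, and the $y_i$ are independent under $\mathbb E_y$. For $T\subseteq[m]$, let $G^T$ act as $G$ on each copy in $T$ and as the identity elsewhere. The likelihood ratio of $\rho_G$ to $\rho_0$ is
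$$
\Lambda(y,z)=\sum_{T\subseteq[m]}\theta^{|T|}\langle G^T\rangle_y\prod_{j\in T}z_j. \tag{S3}
$$
Under $\rho_0$, the string $z$ is uniform and independent of $y$. The second moment of $\Lambda$ is therefore
$$
\Xi(G)=\sum_{T\subseteq[m]}\theta^{2|T|}\,\mathbb E_y\langle G^T\rangle_y^2.
$$
This formula defines $\Xi(G)\ge1$ for every $G$. When $\rho_G$ is a state, Jensen's inequality bounds the relative entropy of the outcome distributions by $\log\Xi(G)$.

**Proposition 1.** *There is a universal $C_1\ge2$ such that every transversal measurement on $m\ge3^\kappa$ copies satisfies, for all $1\le t\le m$,*
$$
\mathbb E_G\sum_{|T|=t}\mathbb E_y\langle G^T\rangle_y^2\le\left(\frac{C_1m}{3^\kappa}\right)^t.
$$
*Here $\mathbb E_G$ is the unconditioned Gaussian average.*

We first deduce Theorem 4 and then prove the proposition in Section 3D.

### C. Information-theoretic analysis

Choose $\epsilon_0$ so that $\theta\le1/9$ and $2C_1\theta^2\le1$.

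For $k\le k_0$, the states $(\mathbb I+3\epsilon Z^{\otimes k})/2^k$ and $\rho_0$ commute and have relative entropy at most $9\epsilon^2$. Distinguishing them takes $\Omega(1/\epsilon^2)$ copies, which proves (a) in this range. For small enough $c$, part (b) is vacuous there. Assume from now on that $k>k_0$, and set
$$
m_*=\left\lfloor\frac{3^\kappa}{2C_1\theta^2}\right\rfloor\ge3^\kappa.
$$
Thus $m_*=\Theta(3^k/\epsilon^2)$.

*A moment bound for one round.* By Proposition 1, every transversal measurement on $m_*$ copies has $\mathbb E_G\Xi(G)\le\sum_t2^{-t}\le2$.

Given a measurement on $m\le m_*$ copies, repeat it $J=\lfloor m_*/m\rfloor$ times and ignore any leftover copies. This is a transversal measurement on $m_*$ copies, and its second moment is $\Xi(G)^J$. Since $\nu$ has density at most 2 with respect to the Gaussian law,
$$
\mathbb E_\nu\,\Xi(G)^J\le4,\qquad J\ge\frac{m_*}{2m}. \tag{S4}
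$$

The same bound holds for a single-copy POVM with product elements. Its second moment is $\Xi(G)=1+\theta^2\mathbb E_y\langle G\otimes Z\rangle_y^2$. For each $y$, the variable $\langle G\otimes Z\rangle_y$ is a centered Gaussian of variance at most $3^{-\kappa}$. Jensen's inequality gives
$$
\mathbb E_G\,\Xi(G)^{m_*}\le\mathbb E_y\mathbb E_G\exp\!\big(m_*\theta^2\langle G\otimes Z\rangle_y^2\big)\le(1-1/C_1)^{-1/2}\le2.
$$

*Proof of Theorem 4(a).* Let $\mathbb P_G$ and $\mathbb P_0$ be the laws of the complete record, including the shared randomness. Put
$$
\Delta=\mathbb E_\nu D(\mathbb P_G\|\mathbb P_0).
$$
This is finite because $\rho_G\preceq2\rho_0$. By (S2), predicting $O_G$ distinguishes $\mathbb P_G$ from $\mathbb P_0$, so their total variation distance is at least $1/3$. Pinsker's inequality gives $\Delta\ge2/9$.

Suppose that $N\le m_*/100$. Draw $G\sim\nu$ and run the protocol on $\rho_G$. Consider a round that starts with record $h$ and consumes $m$ copies. Let $\Xi_h$ be its second moment and $\nu_h$ the posterior of $G$. The variational inequality $\mathbb E_{\nu_h}f\le D(\nu_h\|\nu)+\log\mathbb E_\nu e^f$, applied to $f=J\log\Xi_h$, combines with (S4) to give
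$$
\mathbb E_{\nu_h}\log\Xi_h(G)\le\frac{2m}{m_*}\big(D(\nu_h\|\nu)+\log4\big).
$$

Let $h_j$ be the record at the start of the round that consumes copy $j$. For each possible value $h$ of $h_j$, the event $h_j=h$ says exactly that the record passes through $h$. Hence $\mathbb E D(\nu_{h_j}\|\nu)=I(G:h_j)$. Since $h_j$ is a function of the complete record, $I(G:h_j)\le\Delta$.

Now apply the chain rule for relative entropy, dividing the contribution of each round equally among its copies:
$$
\Delta\le\frac2{m_*}\sum_{j=1}^N\big(I(G:h_j)+\log4\big)\le\frac{\Delta+\log4}{50}.
$$
This gives $\Delta\le(\log4)/49<2/9$, a contradiction. Therefore $N>m_*/100$. ∎

The argument used only that $\mathbb P_G$ and $\mathbb P_0$ can be distinguished. By (S2), $\|\rho_G-\rho_0\|_1\ge6\epsilon$, so it also proves the certification bound in the main text.

*Proof of Theorem 4(b).* Take $c$ small enough that all batches have size at most $m_*$. Given the shared randomness, the measurements are fixed and their relative entropies add. Jensen's inequality and (S4) give
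$$
\Delta\le\frac{2N\log4}{m_*}.
$$

Draw $G_1,\dots,G_M$ independently from $\nu$ and a uniform index $x\in[M]$. Run the protocol on $\rho_{G_x}$ and ask it to predict $O_{G_1},\dots,O_{G_M}$.

Independent standard Gaussians satisfy $\mathbb Ee^{gg'/4}=(15/16)^{-1/2}$. A Chernoff bound therefore gives, for $j\ne x$,
$$
\Pr\big[\overline{\mathrm{tr}}(G_jG_x)>\tfrac14\big]\le4e^{-3^\kappa/40},
$$
where the factor 4 accounts for the conditioning. For small $c$ and large $k_0$, the probability that this happens for some $j\neq x$ is at most $1/6$. Otherwise (S2) separates the correct expectation value from all others by at least $3\epsilon$.

The largest prediction thus identifies $x$ with probability at least $1/2$. By Fano's inequality,
$$
\tfrac12\log M-\log2\le I(x:\text{record}\mid G_1,\dots,G_M)\le\Delta.
$$
This proves the claim for $M\ge16$. Smaller $M$ are covered by part (a). ∎

### D. Reduction to a single site

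Consider a POVM on qubits that include $t$ disjoint *pools* of $n$ qubits each. A tuple $\mathbf j\in[n]^t$ selects one qubit from each pool. Its correlation tensor is
$$
\tau_y(p_1,\dots,p_t)=\big\langle\sigma^{p_1}_{j_1}\cdots\sigma^{p_t}_{j_t}\big\rangle_y,\qquad p_l\in\{X,Y,Z\}.
$$
For a partial matching $\alpha$ of $[t]$, let $\delta_\alpha\tau_y$ be the tensor obtained by contracting each matched pair of indices. Define
$$
u_\alpha(\mathbf j)=\mathbb E_y\|\delta_\alpha\tau_y\|_2^2.
$$

**Proposition 2 (monogamy for measurements).** *There is a universal $C_0\ge1$ such that, for every POVM, every $t$, every partial matching $\alpha$ and every integer $r\ge1$ with $3^r\le n$,*
$$
\frac1{n^t}\sum_{\mathbf j\in[n]^t}u_\alpha(\mathbf j)^r\le C_0^{\,t}.
$$

The scale $3^r\le n$ cannot be improved. Bell measurements between two matched pools give $u_\alpha=3$ on a fraction $1/n$ of the tuples.

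*Proof of Proposition 1.* Put $n=\lfloor m/t\rfloor$. Choose $t$ disjoint pools of $n$ copies uniformly at random, and then a uniform $\mathbf j\in[n]^t$. The selected copies form a uniform $t$-subset of $[m]$. It suffices to show, for each fixed choice of pools, that
$$
\mathbb E_{\mathbf j}\mathbb E_G\mathbb E_y\langle G^{\mathbf j}\rangle_y^2\le3^{-\kappa t}(5tC_0)^t. \tag{S5}
$$
Multiplying by $\binom mt\le(em/t)^t$ then proves the proposition with $C_1=5eC_0$.

For site $i$, let $\Phi_i=\mathbb E_{y_i}\tau_{y_i}\tau_{y_i}^{\mathsf T}$. This is a matrix on $(\mathbb R^3)^{\otimes t}$ that depends on $\mathbf j$. By (S1), $0\preceq\Phi_i\preceq\mathbb I$. Grouping tensor factors by site and using independence of the $y_i$, we get
$$
\mathbb E_y\langle G^{\mathbf j}\rangle_y^2=3^{-\kappa t}\big\langle g^{\otimes t},(\Phi_1\otimes\cdots\otimes\Phi_\kappa)\,g^{\otimes t}\big\rangle. \tag{S6}
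$$

Let $r$ be the largest integer in $\{0,\dots,\kappa\}$ with $3^r\le n$, and put $d=3^{\kappa-r}$. Then $d\le3t$. This is clear if $r=\kappa$, and otherwise it follows from $3^{r+1}\ge n+1>m/t\ge3^\kappa/t$. Replace $\Phi_i$ by $\mathbb I$ for all $i>r$, which can only increase (S6).

For a perfect matching $\pi$ of the $2t$ indices of a matrix $\Phi$, let $\pi(\Phi)$ be the corresponding full contraction. Two Pauli strings are equal exactly when they agree at every site, so Wick's formula factorizes over sites:
$$
\mathbb E_G\mathbb E_y\langle G^{\mathbf j}\rangle_y^2\le3^{-\kappa t}\sum_\pi\pi(\mathbb I)^{\kappa-r}\prod_{i=1}^r\pi(\Phi_i).
$$
The weights $\pi(\mathbb I)^{\kappa-r}$ are nonnegative. Applying Wick's formula to a standard Gaussian vector $g'\in\mathbb R^d$ shows that their sum is
$$
\mathbb E\|g'\|_2^{2t}=d(d+2)\cdots(d+2t-2)\le(5t)^t.
$$

Each $\pi$ consists of a partial matching $\alpha$ of the row indices, a partial matching $\alpha'$ of the column indices, and a bijection between the remaining indices. Cauchy–Schwarz gives
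$$
|\pi(\Phi_i)|\le\big(u^{(i)}_\alpha(\mathbf j)\,u^{(i)}_{\alpha'}(\mathbf j)\big)^{1/2}.
$$
Hölder's inequality for these $2r$ factors, together with Proposition 2, yields $\mathbb E_{\mathbf j}\prod_{i\le r}|\pi(\Phi_i)|\le C_0^t$. The same bound is trivial when $r=0$. This proves (S5). ∎

## 4. Proof of the monogamy inequality

### A. Reformulation with two replicas

Take two replicas of the measured qubits, with the second marked by primes, in the state
$$
\omega=\mathbb E_y\,\eta_y\otimes\eta_y.
$$
In this section, *product* and *separable* refer to the division between the replicas. Write $W_{ab}=\sum_p\sigma_a^p\sigma_b^p$. This operator equals $1$ on the triplet and $-3$ on the singlet, so $\overline{\mathrm{tr}}W^2=3$ and $\overline{\mathrm{tr}}W^4=21$.

Group the pools into *stages* $1,\dots,\ell$ according to $\alpha$.

- An unmatched pool is a *single stage*. Its *items* are its qubits $a$, and $K_a=W_{aa'}$.
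- Two matched pools form a *double stage*. Its items are the edges $(a,b)$ between the pools, and $K_{(a,b)}=W_{ab}W_{a'b'}$.

A tuple $\mathbf j$ is a choice of one item $e_l$ at each stage, and
$$
u(\mathbf j):=u_\alpha(\mathbf j)=\mathrm{tr}\big[\omega\,K_{e_1}\otimes\cdots\otimes K_{e_\ell}\big].
$$
In particular, $0\le u\le3^t$.

The plan is as follows. A large set of tuples must contain a richly branching tree. On such a tree, an auxiliary measurement of the replicas shows that $u$ cannot be large at every leaf.

### B. Patterns and their costs

An *$L$-star* consists of $L$ edges with a common endpoint, and an *$L$-matching* of $L$ disjoint edges. An *$L$-bush* is a union of $L$ many $L$-stars with distinct centers in the first pool.

A set of at least $L^2$ edges contains an $L$-star or an $L$-matching. Indeed, by König's theorem, a bipartite graph of maximum degree below $L$ is a union of fewer than $L$ matchings. A set of at least $2nL$ edges contains an $L$-bush. Otherwise fewer than $L$ vertices of the first pool have degree at least $L$, and there are fewer than $Ln+nL$ edges.

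Put
$$
L_0=729,\qquad L_1=729r^2,\qquad\beta_L=1+9/\sqrt L,
$$
so that $\beta_{L_0}=4/3$ and $\beta_{L_1}=1+1/(3r)$. The *type* of a nonempty set $U$ of items is the first row below, for its kind of stage, whose condition it meets.

| Stage | Size of $U$ at least | Pattern | Capacity | Cost $\gamma$ |
|---|---|---|---|---|
| single | $L_1$ | $L_1$ items | $n$ | $\beta_{L_1}$ |
| single | $L_0$ | $L_0$ items | $L_1$ | $4/3$ |
| single | $1$ | one item | $L_0$ | $3$ |
| double | $2nL_1$ | $L_1$-bush | $n^2$ | $\beta_{L_1}^2$ |
| double | $2nL_0$ | $L_0$-bush | $2nL_1$ | $16/9$ |
| double | $L_1^2$ | $L_1$-star or $L_1$-matching | $2nL_0$ | $3\beta_{L_1}$ |
| double | $L_0^2$ | $L_0$-star or $L_0$-matching | $L_1^2$ | $4$ |
| double | $1$ | one edge | $L_0^2$ | $9$ |

Every nonempty $U$ contains a pattern of its type, and its size is at most the capacity of that type. Since $3^r\le n$ and $\beta_{L_1}^r\le e^{1/3}$, there is a universal $C_0\ge1$ such that
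$$
\sum_{\text{types}}\text{capacity}\cdot\gamma^r\le\begin{cases}C_0n&\text{at a single stage},\\ C_0n^2&\text{at a double stage}.\end{cases} \tag{S7}
$$

**Lemma 1.** *For each type there is a measurement of both replicas of the stage, with product POVM elements, that gives unbiased estimators $\hat K_e$ of all the operators $K_e$. It has the following property.*

*For each pattern $S$ of this type and each $e\in S$, there is an operator*
$$
\Gamma_e=\sum_sA_{e,s}\otimes A_{e,s},\qquad A_{e,s}\succeq0,\qquad\sum_s\overline{\mathrm{tr}}A_{e,s}^2\le\gamma^2,
$$
*such that, in every separable state and for all real numbers $Y_e$,*
$$
\mathbb E\Big(\frac1{|S|}\sum_{e\in S}Y_e\hat K_e\Big)^2\le\frac1{|S|}\sum_{e\in S}Y_e^2\,\langle\Gamma_e\rangle. \tag{S8}
$$

The measurement depends only on the type, not on the pattern. This will let us use one measurement for a whole tree.

*Proof.* We begin with a martingale estimate. Suppose random vectors $\xi_1,\dots,\xi_L$ are revealed in order, with $\|\xi_a\|\le9q_a$ and $\|\mathbb E[\xi_a\mid\text{past}]\|\le q_a$ for constants $q_a$. Then
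$$
\mathbb E\Big\|\frac1L\sum_a\xi_a\Big\|^2\le\beta_L^2\,\frac1L\sum_aq_a^2. \tag{S9}
$$
Indeed, the conditional means contribute at most $\frac1L\sum_aq_a$ in norm. The remaining martingale has orthogonal increments and root mean square at most $\frac9L(\sum_aq_a^2)^{1/2}$. Adding the two bounds proves (S9).

We also use that a separable state stays separable after conditioning on product POVM elements. In all cases except matchings, we take $\Gamma_e=\gamma\mathbb I\otimes\gamma\mathbb I$.

*Single stages.* For each $a$, choose an independent uniform Pauli axis and measure both $a$ and $a'$ along it. Set $\hat K_a=3x_ax_{a'}$, where the $x$'s are the $\pm1$ outcomes. Then $|\hat K_a|=3$, which settles one item. Separable states satisfy $|\langle W_{aa'}\rangle|\le1$, so (S9) with $\xi_a=Y_a\hat K_a$ gives cost $\beta_L$ for $L$ items.

*One edge.* Measure all qubits of the first replica along one uniform axis, and all qubits of the second along an independent uniform axis. The estimator $\hat K_{(a,b)}=9x_ax_bx_{a'}x_{b'}$ is unbiased and has modulus 9.

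For the remaining types, measure every qubit along its own independent uniform axis. Let $v_a\in\mathbb R^3$ be $3x_a$ times the unit vector of the axis of $a$. Put
$$
Q_a=v_av_{a'}^{\mathsf T},\qquad\hat K_{(a,b)}=\langle Q_a,Q_b\rangle=(v_a\cdot v_b)(v_{a'}\cdot v_{b'}),
$$
with the Frobenius inner product. These estimators are unbiased. Conditioned on any axes and outcomes at other indices, and for any fixed matrix $V$,
$$
\|Q_a\|_2=9,\qquad\|\mathbb EQ_a\|_2\le1,\qquad\mathbb E\langle Q_a,V\rangle^2=9\|V\|_2^2. \tag{S10}
$$
The second relation holds because $\mathbb EQ_a$ is a mixture of outer products of Bloch vectors. The third holds because $\langle Q_a,V\rangle^2=81V_{pp'}^2$ for a uniform pair of axes $p,p'$.

*Stars.* For a star with center $a$, put $V=\frac1L\sum_bY_{(a,b)}Q_b$. By (S10), the left side of (S8) equals $9\,\mathbb E\|V\|_2^2$. Applying (S9) to $V$ gives cost $3\beta_L$. The case of a center in the second pool is symmetric.

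*Bushes.* For each center $a$, put $V_a=\frac1L\sum_bY_{(a,b)}Q_b$, where the sum runs over its $L$ neighbors. Condition on the second pool and apply (S9) to $\xi_a=\langle Q_a,V_a\rangle$ with $q_a=\|V_a\|_2$. Then apply (S9) to each $V_a$. This gives cost $\beta_L^2$.

*Matchings.* Distinct edges of $S$ involve disjoint qubits, so $\mathbb E\hat K_e\hat K_f=\langle K_eK_f\rangle$ for $e\ne f$. By (S10), $\mathbb E\hat K_e^2=729$. Hence the left side of (S8) is at most
$$
\Big\langle\Big(\frac1L\sum_eY_e\,W_e\otimes W_e\Big)^2\Big\rangle+\frac{729}{L^2}\sum_eY_e^2.
$$
The operators $W_e$ commute. Put $R=(\frac1L\sum_eW_e^2)^{1/2}$. Two applications of Cauchy–Schwarz in a joint eigenbasis give
$$
\begin{aligned}
\Big(\frac1L\sum_eY_e\,W_e\otimes W_e\Big)^2
&\preceq\Big(\frac1L\sum_eY_e^2\,|W_e|\otimes|W_e|\Big)\Big(\frac1L\sum_e|W_e|\otimes|W_e|\Big)\\
&\preceq\frac1L\sum_eY_e^2\,|W_e|R\otimes|W_e|R.
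\end{aligned}
$$
Take $A_{e,1}=|W_e|R$ and $A_{e,2}=(27/\sqrt L)\,\mathbb I$. Then (S8) holds, and
$$
\sum_s\overline{\mathrm{tr}}A_{e,s}^2=\frac{21+9(L-1)}L+\frac{729}L\le(3\beta_L)^2.\qquad∎
$$

### C. Trees of patterns

Fix one type for each stage, with costs $\gamma_1,\dots,\gamma_\ell$. A *tree with this type sequence* is a rooted tree of depth $\ell$ with the following property. The children of each node $v$ at depth $l-1$ are labeled by the items of a pattern $S_v$ of the $l$-th type. Different nodes may use different patterns. Each leaf determines a tuple $\mathbf j$.

**Lemma 2.** *Every such tree has a leaf with $u(\mathbf j)\le\gamma_1\cdots\gamma_\ell$.*

*Proof.* Measure each stage of $\omega$ as in Lemma 1. Set $Y_v=1$ at the leaves, and at other nodes set
$$
Y_v=\frac1{|S_v|}\sum_{e\in S_v}\hat K_eY_{ve}.
$$
Choose a random leaf by repeatedly moving to a uniform child. The stages involve disjoint qubits and the estimators are unbiased, so
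$$
\mathbb EY_{\rm root}=\mathbb E_{\rm leaf}\,u.
$$

For a node $v$ at depth $l-1$, let $H_v=\sum_xY_v(x)^2M_x$, where $M_x$ runs over the POVM elements of stages $l,\dots,\ell$. We claim that every separable positive operator $\zeta$ on these stages satisfies
$$
\mathrm{tr}(\zeta H_v)\le\mathbb E_{\text{leaf below }v}\,\mathrm{tr}\big[\zeta\,\Gamma_{e_l}\otimes\cdots\otimes\Gamma_{e_\ell}\big]. \tag{S11}
$$
Each $\Gamma$ here belongs to the pattern met along the path.

We prove (S11) by induction from the leaves, where it is trivial. Condition on the outcomes of the stages after $l$. This fixes all $Y_{ve}$ and leaves a separable operator on stage $l$. Applying (S8) and summing over those outcomes gives
$$
\mathrm{tr}(\zeta H_v)\le\frac1{|S_v|}\sum_{e\in S_v}\mathrm{tr}\big[\zeta\,\Gamma_e\otimes H_{ve}\big].
$$
Because $\Gamma_e$ is a sum of positive product operators, the partial trace of $\zeta(\Gamma_e\otimes\mathbb I)$ over stage $l$ is separable and positive. The induction hypothesis applies to it and proves (S11).

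Finally, take $\zeta=\omega$ at the root. For every leaf, (S1) gives
$$
\mathrm{tr}\Big[\omega\bigotimes_l\Gamma_{e_l}\Big]=\sum_{s_1,\dots,s_\ell}\mathbb E_y\Big\langle\bigotimes_lA_{e_l,s_l}\Big\rangle_y^2\le\prod_l\sum_s\overline{\mathrm{tr}}A_{e_l,s}^2\le\prod_l\gamma_l^2.
$$
Thus $\mathbb E_{\rm leaf}\,u\le(\mathbb EY_{\rm root}^2)^{1/2}\le\prod_l\gamma_l$. ∎

### D. Counting tuples

For a set $\mathcal B$ of tuples, let $\mathcal T(\mathcal B)$ be the set of type sequences of trees whose leaves all lie in $\mathcal B$. For a type sequence $\mathbf s$, write $\mathrm{cap}(\mathbf s)$ and $\gamma(\mathbf s)$ for the products of its capacities and costs.

**Lemma 3.** *Every set $\mathcal B$ of tuples satisfies $|\mathcal B|\le\sum_{\mathbf s\in\mathcal T(\mathcal B)}\mathrm{cap}(\mathbf s)$.*

*Proof.* We use induction on the number of stages. With no stages, both sides are 0 or both are 1. Otherwise, let $\mathcal B_e$ be the set of continuations in $\mathcal B$ of a first item $e$. For a type sequence $\mathbf s'$ of the later stages, put $U_{\mathbf s'}=\{e:\mathbf s'\in\mathcal T(\mathcal B_e)\}$. By the induction hypothesis,
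$$
|\mathcal B|=\sum_e|\mathcal B_e|\le\sum_{\mathbf s'}|U_{\mathbf s'}|\,\mathrm{cap}(\mathbf s').
$$
Suppose $U_{\mathbf s'}$ is nonempty and has type $s$. Its size is at most $\mathrm{cap}(s)$, and it contains a pattern of type $s$. Attaching a tree of type $\mathbf s'$ below each item of that pattern shows that $(s,\mathbf s')\in\mathcal T(\mathcal B)$. Distinct $\mathbf s'$ give distinct sequences, which proves the claim. ∎

*Proof of Proposition 2.* Let $\lambda>0$ and $\mathcal B=\{\mathbf j:u(\mathbf j)^r\ge\lambda\}$. By Lemma 2, each $\mathbf s\in\mathcal T(\mathcal B)$ has $\gamma(\mathbf s)^r\ge\lambda$. Lemma 3 and (S7) give
$$
\lambda|\mathcal B|\le\sum_{\mathbf s}\mathrm{cap}(\mathbf s)\,\gamma(\mathbf s)^r\le(C_0n)^t.
$$
In other words, $\Pr_{\mathbf j}[u^r\ge\lambda]\le C_0^t/\lambda$. Integrating over $1\le\lambda\le3^{rt}$ yields
$$
\mathbb E_{\mathbf j}u^r\le1+C_0^t\,rt\log3.
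$$

The tensor power trick removes the extra factor. Apply this bound to $p$ independent copies of the POVM, with $pt$ pools and the matching $\alpha$ repeated in each copy. The function $u$ is multiplicative across these copies, so
$$
(\mathbb E_{\mathbf j}u^r)^p\le1+C_0^{pt}\,prt\log3.
$$
Taking $p$-th roots and letting $p\to\infty$ gives $\mathbb E_{\mathbf j}u^r\le C_0^t$. ∎

**Remark (constants).** We have not optimized $C_0$, and the resulting values of $c$ and $\epsilon_0$ are very small. Theorem 4 determines the scaling. It leaves room for useful constant-factor savings at practical sizes.

## 5. Information-theoretic bounds on predicting Pauli magnitudes

**Theorem 5 (detailed restatement of Theorem 3).** *Let $k\ge1$ and $0<\epsilon\le\epsilon_0$. Suppose a nonadaptive transversal protocol uses $N$ copies and, for every state $\rho$, estimates all $|\mathrm{tr}(P\rho)|$ with $P\in\mathcal P_k$ to error $\epsilon$ with probability at least $2/3$. Then*
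$$
N=\Omega\big(k\min\{3^k,\epsilon^{-2}\}/\epsilon^2\big).
$$
*This order is attained with batches of one or two copies.*

We use Samorodnitsky's inequality [19]. Let $\mu$ be a distribution on $\{\pm1\}^m$. Let $T_\theta\mu$ be obtained by flipping each bit independently with probability $(1-\theta)/2$, and let $S\subseteq[m]$ contain each index independently with probability $\theta^2$. Then
$$
D(T_\theta\mu\,\|\,\mathrm{unif})\le\mathbb E_SD(\mu_S\,\|\,\mathrm{unif}), \tag{S12}
$$
where $\mu_S$ is the marginal on $S$.

*Proof.* The upper bounds are those of Refs. [1] and [2]. For $k=1$, the lower bound follows from the two-state argument in Section 3C.

For $k\ge2$, redefine $\theta=3\epsilon$ and consider
$$
\rho_P=\frac{\mathbb I+\theta P\otimes Z}{2^k},\qquad P\in\mathcal P_\kappa\text{ uniform}.
$$
Accurate magnitudes identify $P$. Fano's inequality therefore gives
$$
\mathbb E_PD(\mathbb P_P\|\mathbb P_0)\ge\tfrac23\kappa\log3-\log2\ge\kappa/30. \tag{S13}
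$$

Let $r\le\kappa$ be the largest integer with $3^r\le\theta^{-2}$, so that $3^r\ge\frac13\min\{3^k,\theta^{-2}\}$. Given the shared randomness, relative entropies add over rounds. We show that a round with $m$ copies contributes at most $m\theta^23^{-r}$ to the left side of (S13). This implies $N\ge\kappa3^r/(30\theta^2)$, which is the claim.

A single-copy POVM with product elements contributes at most $\theta^2\mathbb E_y\mathbb E_P\langle P\otimes Z\rangle_y^2\le\theta^23^{-\kappa}$.

For a transversal round, use $y$ and $z$ from Section 3B. The law of $y$ does not depend on $P$, so fix $y$. By (S3), $z$ can be generated as follows. Measure every qubit of $\eta_{y_i}$ along $P_i$, multiply the $\kappa$ outcome strings entrywise, and apply the noise $T_\theta$.

These strings are independent, and multiplying by an independent string cannot increase the divergence from uniform. We may therefore keep only the first $r$ sites. For $P\in\mathcal P_r$, let $\mu^P$ be the law of the product of their strings. By (S12), the round contributes at most the average over $y$ of
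$$
3^{-r}\sum_{P\in\mathcal P_r}\mathbb E_SD(\mu^P_S\,\|\,\mathrm{unif}). \tag{S14}
$$

We can realize all terms of this sum in one experiment on $\bigotimes_{i\le r}\eta_{y_i}$. Independently for each copy, assign each label $P\in\mathcal P_r$ with probability $\theta^2$, and no label with the remaining probability. This is possible because $3^r\theta^2\le1$. Measure each labeled copy qubit by qubit according to its label, and record the product of the $r$ outcomes.

The sets $S_P$ of copies with label $P$ are disjoint, and each is distributed as $S$. Given the labels, the products on $S_P$ have law $\mu^P_{S_P}$. By subadditivity of entropy, the sum in (S14) is at most the expected divergence from uniform of the joint law of all recorded products.

To bound that divergence, reveal the copies in order. Given the earlier labels and single-qubit outcomes, the current copy is in a product state over sites. Its Bloch vectors $b_1,\dots,b_r$ do not depend on its own label or on later labels. A $\pm1$ variable with mean $b$ has divergence at most $b^2$ from uniform. By the chain rule and convexity, each copy therefore contributes at most the expectation of
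$$
\theta^2\sum_{P\in\mathcal P_r}\prod_{i=1}^rb_i(P_i)^2=\theta^2\prod_{i=1}^r\|b_i\|_2^2\le\theta^2.
$$
Hence (S14) is at most $m\theta^23^{-r}$, as required. ∎
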